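\documentclass{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A characterization of convergent weighted-sum stepsizes for multi-objective steepest descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scalar stepsize rule can be used in the multi-objective steepest descent method by applying it to the sum of the objectives weighted by the current dual multipliers. The MSD-II algorithm of Chen, Tang and Yang (arXiv:2311.08109) is built in this way. We ask which rules remain convergent. For rules that use only the gradients on the search ray, we prove that the resulting method has no cycles on strongly convex problems if and only if every step of the scalar rule reduces the norm of the gradient. For continuous rules, this condition is also equivalent to convergence. We then consider quadratic objectives and the Cauchy stepsize multiplied by a continuous factor $\omega(\varphi)\in(0,2)$, where $\varphi$ is the angle between the gradient and its image under the Hessian. All these rules converge for one objective. They converge for two objectives exactly when $\omega\le2\cos^2\varphi$, and for any number of objectives exactly when $\omega<2\cos^2\varphi$. In particular, MSD-II can cycle, and it fails on an open set of quadratic problems and initial points. Finally, we show that it converges quadratically near regular solutions when there are as many variables as objectives, and we give a globally linearly convergent modification with the same property.
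\end{abstract}
\end{frontmatter}

\section{Introduction}

For a single strongly convex function $f$, the steepest descent iteration
\[
x^{k+1}=x^k-\alpha(f,x^k)\nabla f(x^k)
\]
converges under many stepsize rules $\alpha$. On quadratics one may use Cauchy's exact step, its relaxations \cite{RS}, the minimal gradient step \cite{KK} or the step of Dai and Yang \cite{DY}. Most of these rules are justified by the decrease of $f$. The norm of the gradient may oscillate \cite{NSZ}, and this does not affect convergence.

For the multi-objective problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=(F_1(x),\ldots,F_m(x))^\top,
\end{equation}
Fliege and Svaiter \cite{FS} introduced the multi-objective steepest descent (MSD) direction $v(x^k)$. It is the negative gradient of a weighted sum $F_{\lambda^k}=\sum_i\lambda_i^kF_i$, whose weights are recomputed at each iterate. The usual analyses \cite{FS,FVZ,ZDH} require all the objectives to decrease, which can force very short steps. The remedies include nonmonotone line searches \cite{MFY}, rescaled gradients \cite{CTYbb,CLTY} and adaptive curvature estimates \cite{Jiang}. Their convergence proofs still control the objectives one by one.

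A more direct remedy is to apply a scalar rule to the weighted sum:
\begin{equation}\label{iter}
x^{k+1}=x^k+\alpha(F_{\lambda^k},x^k)\,v(x^k).
\end{equation}
The curvature of $F_{\lambda^k}$ is used in \cite{EE} and in the MSD-I algorithm of \cite{CTY}, followed by a line search. The MSD-II algorithm of \cite{CTY} goes further. It takes Andrei's secant step \cite{Andrei} for $F_{\lambda^k}$ and accepts it without any test. It was by far the fastest method in the experiments of \cite{CTY}, where its convergence was left open. A line search on the weighted sum also appears in the variable metric method of \cite{CLY}, where its global convergence is left for future work.

Our aim is to determine all the rules $\alpha$ for which \eqref{iter} converges. We are not aware of earlier work on this question. The answer is that the norm of the gradient decides.
\begin{enumerate}[(i)]
\item For rules that use only the gradients on the search ray, \eqref{iter} has no cycles if and only if every scalar step reduces the norm of the gradient. One step of one function that fails to do so can be turned into a cycle (Theorem~\ref{t:first}).
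\item For relaxations of the Cauchy step, two quadratic objectives already enforce the same condition, with the strict inequality replaced by a weak one (Theorem~\ref{t:second}). With more objectives the cycles can be made attracting (Theorem~\ref{t:attract}).
\item Consequently, MSD-II is not globally convergent on strongly convex problems. We give conditions under which it converges, bound its local rate, and repair it by a test on $\|v\|$ (Section~\ref{s:msd}).
\end{enumerate}

Section~\ref{s:pre} fixes the notation and the class of rules. Sections~\ref{s:first} and~\ref{s:second} contain the two characterizations, and Section~\ref{s:msd} treats MSD-II. Section~\ref{s:ex} exhibits cycles in the plane, and Section~\ref{s:con} lists what remains open.

\section{Preliminaries}\label{s:pre}

Let $\mathcal S$ be the class of $C^2$ functions $f$, on Euclidean spaces of any dimension, such that $aI\preceq\nabla^2f\preceq bI$ for some constants $0<a\le b$. Let $\mathcal Q\subset\mathcal S$ consist of the quadratic ones. The letter $\mathcal C$ denotes either class. We write $\Lambda^m$ for the unit simplex and $F_\lambda=\sum_i\lambda_iF_i$. If $F_i\in\mathcal S$ has constants $a_i,b_i$, then $F_\lambda$ has constants $a_\lambda=\sum_i\lambda_ia_i$ and $b_\lambda=\sum_i\lambda_ib_i$, and
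\[
b_\lambda/a_\lambda\le\kappa:=\max_i b_i/a_i\qquad(\lambda\in\Lambda^m).
\]

A \emph{multiplier} at $x$ is a minimizer of $\|\nabla F_\lambda(x)\|$ over $\Lambda^m$. For any multiplier, $-v(x)=\nabla F_\lambda(x)$ is the unique point of least norm in the convex hull of the gradients. The map $v$ is continuous and vanishes exactly at the Pareto critical points \cite{FS}. For objectives in $\mathcal S$, these are the Pareto optimal points. By definition,
\begin{equation}\label{basic}
\|v(x)\|\le\|\nabla F_\lambda(x)\|\qquad\text{for all }\lambda\in\Lambda^m.
\end{equation}
By the projection theorem, $\lambda\in\Lambda^m$ is a multiplier at $x$ if and only if
\begin{equation}\label{kkt}
\ip{\nabla F_i(x)}{\nabla F_\lambda(x)}\ge\|\nabla F_\lambda(x)\|^2\qquad\text{for all }i,
\end{equation}
and then every multiplier vanishes at the indices where \eqref{kkt} is strict.

\begin{definition}
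A \emph{rule} on $\mathcal C$ assigns a number $\alpha(f,x)>0$ to each $f\in\mathcal C$ and each $x$ with $g=\nabla f(x)\ne0$. Its \emph{gradient ratio} is
\[
R(f,x)=\|\nabla f(x-\alpha(f,x)g)\|/\|g\|.
\]
Its \emph{weighted version} is \eqref{iter}, where $\lambda^k$ is any multiplier at $x^k$, stopped when $v(x^k)=0$. The weighted version \emph{converges} on a problem if every infinite sequence that it can generate satisfies $v(x^k)\to0$. A \emph{cycle} is an infinite periodic sequence that it can generate.
\end{definition}

We use two assumptions on rules.
\begin{description}
\item[(A1)] If $g=\nabla f(x)\neq0$ and $W$ is a linear isometric embedding such that $\nabla\tilde f(\tilde x-tWg)=W\nabla f(x-tg)$ for all $t\ge0$, then $\alpha(\tilde f,\tilde x)=\alpha(f,x)$.
\item[(A2)] For all $F_1,\ldots,F_m\in\mathcal C$, the map $(x,\lambda)\mapsto\alpha(F_\lambda,x)$ is continuous where it is defined.
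\end{description}

Under (A1), a rule may use the full gradient at every point of the search ray, and hence all differences of function values there, but it may not depend on the coordinates. Exact line search, Armijo backtracking, Andrei's step and the minimal gradient step satisfy (A1).

We also recall two forms of the Kantorovich inequality. If $H$ is positive definite with condition number at most $\kappa$, $g\ne0$, and $\|g\|_{H^{-1}}^2=\ip g{H^{-1}g}$, then
\begin{equation}\label{kant}
\cos\angle(g,Hg)\ge\frac{2\sqrt\kappa}{\kappa+1},\qquad
\Big\|g-\frac{\|g\|^2}{\ip g{Hg}}Hg\Big\|_{H^{-1}}\le\frac{\kappa-1}{\kappa+1}\|g\|_{H^{-1}}.
\end{equation}
Every angle $\varphi\in[0,\pi/2)$ occurs as $\angle(g,Hg)$: take $g=(1,0)$, $c=\tan\varphi$ and the positive definite matrix
\[
H_c=\begin{pmatrix}1&c\\c&1+2c^2\end{pmatrix}.
\]

\section{The first characterization: general rules}\label{s:first}

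We begin with the limit points of a sequence along which the gradient ratio never exceeds one.

\begin{lemma}\label{l:limit}
Assume (A2) and $R\le1$ on $\mathcal C$. Suppose that, for objectives in $\mathcal C$, \eqref{iter} generates an infinite sequence with $v(x^k)\not\to0$. Then the set $\Omega$ of limit points of $(x^k,\lambda^k)$ is nonempty and compact. For each $(x,\lambda)\in\Omega$ we have $\nabla F_\lambda(x)=-v(x)\ne0$ and $R(F_\lambda,x)=1$. Moreover, for $x^+=x+\alpha(F_\lambda,x)v(x)$ there is $\lambda^+$ such that
\[
(x^+,\lambda^+)\in\Omega,\qquad\nabla F_{\lambda^+}(x^+)=\nabla F_\lambda(x^+).
\]
\end{lemma}

\begin{proof}
By \eqref{basic},
\begin{equation}\label{transfer}
\|v(x^{k+1})\|\le R(F_{\lambda^k},x^k)\,\|v(x^k)\|,
\end{equation}
so $\|v(x^k)\|$ decreases to some $\nu>0$. Strong convexity gives $(\min_ia_i)\|x^k\|\le\|v(x^k)\|+\max_i\|\nabla F_i(0)\|$. Hence $\Omega$ is nonempty and compact.

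Let a subsequence tend to $(x,\lambda)$. Then $\nabla F_\lambda(x)=-v(x)$ has norm $\nu$. By (A2), the successors of its terms have a limit point $(x^+,\lambda^+)\in\Omega$. Therefore
\[
\nu=\|v(x^+)\|\le\|\nabla F_\lambda(x^+)\|=R(F_\lambda,x)\,\nu\le\nu.
\]
Equality holds throughout, and the last assertion follows from the uniqueness of the point of least norm.
\end{proof}

The next lemma joins trajectories of different scalar functions into one cycle. It shows that \eqref{kkt} needs to be checked only where one function hands over to the next.

\begin{lemma}\label{l:close}
Assume (A1). Let $x^k$, $k\in\mathbb Z/N\mathbb Z$, be affinely independent points. Partition the indices into $m\ge2$ nonempty blocks $I_1,\ldots,I_m$ of consecutive indices, and let $k_i$ be the index following $I_i$. Let $f_1,\ldots,f_m\in\mathcal C$, and suppose that, for $k\in I_i$,
\[
g^k:=\nabla f_i(x^k)\ne0,\qquad x^{k+1}=x^k-\alpha_kg^k,\qquad\alpha_k=\alpha(f_i,x^k).
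\]
Suppose also that
\begin{equation}\label{junction}
\ip{\nabla f_i(x^{k_i})}{g^{k_i}}\ge\|g^{k_i}\|^2\qquad(i=1,\ldots,m).
\end{equation}
Then $\{x^k\}$ is a cycle for some $F_1,\ldots,F_m\in\mathcal C$. For $k\in I_i$, the weighted sum used at $x^k$ is $F_i$, and $\nabla F_i=\nabla f_i$ on the line through $x^k$ and $x^{k+1}$. If all the inequalities \eqref{junction} are strict, then \eqref{kkt} is strict at $x^k$ for all the other objectives, so the multipliers are unique.
\end{lemma}

\begin{proof}
Choose affine functions $\ell_k$ with $\ell_k(x^j)=\delta_{jk}$. For $M>0$, set
\[
F_i=f_i+\frac M2\sum_{j\notin I_i\cup\{k_i\}}\ell_j^2\ \in\mathcal C.
\]
If $k\in I_i$, every $\ell_j$ in this sum vanishes on the line through $x^k$ and $x^{k+1}$. Thus $\nabla F_i=\nabla f_i$ on that line, and $\alpha(F_i,x^k)=\alpha_k$ by (A1). In particular, \eqref{junction} holds with $F_i$ in place of $f_i$.

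If $k\notin I_i\cup\{k_i\}$, then $\nabla F_i(x^k)=\nabla f_i(x^k)+M\nabla\ell_k$, and
\[
\ip{\nabla\ell_k}{g^k}=\frac{\ell_k(x^k)-\ell_k(x^{k+1})}{\alpha_k}=\frac1{\alpha_k}>0.
\]
For large $M$, we thus have $\ip{\nabla F_i(x^k)}{g^k}>\|g^k\|^2$ for all such pairs $(i,k)$. By \eqref{kkt}, the $i$th vertex of $\Lambda^m$ is a multiplier at $x^k$ whenever $k\in I_i$, and all the assertions follow.
\end{proof}

We shall place copies of one step on the edges of a symmetric polygon. Cycles with rotational symmetry were used by Goujaud, Taylor and Dieuleveut \cite{GTD} for the scalar heavy-ball method. Here the vertices must also be independent.

\begin{lemma}\label{l:polygon}
Let $r\in[-1,1)$. There are $m\ge2$ and $p\in\R^m$ such that, with $U$ the cyclic shift of the coordinates, the vectors $p,Up,\ldots,U^{m-1}p$ are linearly independent and $s=p-Up$ satisfies $\|s\|=1$ and $\ip s{Us}=r$. If $r>-1$, one can take $m\ge4$.
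\end{lemma}

\begin{proof}
For $r=-1$, take $m=2$ and $p=(1/\sqrt2,0)$. Otherwise choose an even $m\ge4$ with $\cos(2\pi/m)>r$, and let $z_j=e^{2\pi\mathrm ij/m}$. Since $\operatorname{Re}z_{m/2}<r<\operatorname{Re}z_1$, there are positive weights $w_j=w_{m-j}$, $1\le j<m$, with sum $1$ and $\sum_jw_j\operatorname{Re}z_j=r$. Let $\{\phi_j\}$ be the orthonormal Fourier basis, with $U\phi_j=z_j\phi_j$ and $\phi_{-j}=\overline{\phi_j}$. Then
\[
p=\phi_0+\sum_{j=1}^{m-1}\frac{\sqrt{w_j}}{1-z_j}\phi_j
\]
is real, and $s=\sum_{j\ge1}\sqrt{w_j}\phi_j$ has the stated properties. The shifts of $p$ are independent because the $z_j$ are distinct and no Fourier coefficient of $p$ vanishes.
\end{proof}

\begin{theorem}\label{t:first}
For a rule on $\mathcal C$ satisfying (A1), the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $R(f,x)<1$ for all $f\in\mathcal C$ and all $x$ with $\nabla f(x)\ne0$;
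\item the weighted version has no cycle on any problem with objectives in $\mathcal C$.
\end{enumerate}
If (A2) also holds, they are equivalent to
\begin{enumerate}[\rm(i)]\setcounter{enumi}{2}
\item the weighted version converges on every problem with objectives in $\mathcal C$.
\end{enumerate}
If $R(f,x)>1$ for some $(f,x)$, there is a cycle along which the multipliers are unique.
\end{theorem}

\begin{proof}
By \eqref{transfer}, (i) implies (ii). Under (A2), Lemma~\ref{l:limit} shows that (i) implies (iii), and (iii) clearly implies (ii). It remains to construct a cycle from a function $f$ on $\R^n$ and a point $x$ with $R=R(f,x)\ge1$.

Write $g=\nabla f(x)$, $\alpha=\alpha(f,x)$ and $g^+=\nabla f(x-\alpha g)$. Strong convexity gives $\ip g{g^+}<\|g\|^2\le\|g\|\|g^+\|$. Hence Lemma~\ref{l:polygon} applies with $r=\cos\angle(g,g^+)$. Extend $U$ by the identity to $\R^m\times\R^n$, and set
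\[
x^k=\alpha\|g\|U^kp,\qquad g^k=\|g\|U^ks\qquad(k\in\mathbb Z/m\mathbb Z).
\]
Then $x^{k+1}=x^k-\alpha g^k$. The pairs $(g,g^+)$ and $(g^0,Rg^1)$ have the same Gram matrix, so there is a linear isometric embedding $W:\R^n\to\R^m\times\R^n$ with $Wg=g^0$ and $Wg^+=Rg^1$. Define
\[
f_0(y)=f\big(x+W^\top(y-x^0)\big)+\tfrac12\|(I-WW^\top)(y-x^0)\|^2,\qquad f_k=f_0\circ U^{-k}.
\]
These functions belong to $\mathcal C$, and $\nabla f_k(x^k-tg^k)=U^kW\nabla f(x-tg)$ for all $t$. Therefore $\alpha(f_k,x^k)=\alpha$ and
\begin{equation}\label{edge}
\nabla f_k(x^k)=g^k,\qquad\nabla f_k(x^{k+1})=Rg^{k+1}.
\end{equation}
Lemma~\ref{l:close} applies with blocks of length one, and \eqref{junction} is strict if $R>1$.
\end{proof}

\begin{corollary}\label{c:line}
If $\alpha(f,x)$ depends only on the function $t\mapsto f(x-t\nabla f(x))-f(x)$, $t\ge0$, then the weighted version has a cycle with unique multipliers on a strongly convex quadratic problem.
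\end{corollary}

\begin{proof}
Such a rule satisfies (A1). For a quadratic with Hessian $H_c$ and gradient $(1,0)$ at $x$, the function in question is $-t+t^2/2$. So $\alpha$ does not depend on $c$, and $R\ge\alpha c>1$ for large $c$.
\end{proof}

This covers exact line search and the usual Armijo, Goldstein and Wolfe searches with a fixed initial trial step, for all values of their parameters.

\section{The second characterization: two quadratic objectives}\label{s:second}

The cycle in Theorem~\ref{t:first} uses a new objective at every step. We now ask what happens with two objectives. Let $\omega:[0,\pi/2)\to(0,2)$ be continuous. For $f\in\mathcal Q$ with Hessian $H$ and $g=\nabla f(x)$, define
\begin{equation}\label{omega}
\alpha_\omega(f,x)=\omega(\varphi)\frac{\|g\|^2}{\ip g{Hg}},\qquad\varphi=\angle(g,Hg).
\end{equation}
On $\mathcal Q$, (A1) means that the stepsize depends only on $\|g\|$, $\|Hg\|$ and $\varphi$. Thus \eqref{omega} describes all continuous rules satisfying (A1) that decrease $f$ and are invariant under rescaling of $f$ and of $x$. The choices $\omega=1$, $\omega=\cos\varphi$ and $\omega=\cos^2\varphi$ give the Cauchy, Dai--Yang and minimal gradient steps. On quadratic problems, MSD-II is the weighted version of the Cauchy step; see \eqref{secant} below.

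With $x^+=x-\alpha_\omega g$, direct calculation gives
\begin{equation}\label{ratio}
R^2=1-2\omega(\varphi)+\frac{\omega(\varphi)^2}{\cos^2\varphi},\qquad
f(x^+)-f(x)=-\Big(1-\frac{\omega(\varphi)}2\Big)\alpha_\omega\|g\|^2<0.
\end{equation}
Hence $R-1$ has the sign of $\omega(\varphi)-2\cos^2\varphi$. On a fixed problem, \eqref{kant} keeps $\omega$ in a compact subset of $(0,2)$, so every rule \eqref{omega} converges when $m=1$.

With two objectives, one step with $R>1$ cannot simply be copied around a polygon. We first show that a single quadratic can repeat such a step arbitrarily often. As in Akaike's analysis \cite{Akaike}, we follow the distribution of the gradient over the spectrum. We choose a distribution that each step merely dilates.

\begin{lemma}\label{l:run}
Suppose that $\omega(\varphi)>2\cos^2\varphi$ for some $\varphi$, and let $R>1$ be given by \eqref{ratio}. There is $\sigma>0$ with the following property. For every large $K$, there are $f\in\mathcal Q$ and iterates $x^0,\ldots,x^K$ of the scalar method with rule $\alpha_\omega$ such that the gradients $\hat g^k=\nabla f(x^k)$ are linearly independent and
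\[
\|\hat g^k\|=R^k\quad(0\le k\le K),\qquad\operatorname{dist}\big(\hat g^0,\ \R(x^0-x^K)\big)\ge\sigma.
\]
\end{lemma}

\begin{proof}
For $\beta\ge R^2$ and $i\in\mathbb Z$, let $t_i=\beta^{i-1/2}$. Define a two-sided sequence $u$ of nonzero numbers by
\begin{equation}\label{rec}
u_0=1,\qquad(1-t_i)u_i=Ru_{i-1}.
\end{equation}
Then $|u_i|\le R^i$ for $i\le0$, and $|u_i|\le\prod_{j=1}^iR/(R^{2j-1}-1)$ for $i\ge1$. Hence, for each $l\ge0$, the series $\sum_it_i^lu_i^2$ converges locally uniformly in $\beta$. On $\ell^2(\mathbb Z)$, let $H$ be multiplication by $(t_i)$ and let $S$ be the shift $(Su)_i=u_{i-1}$. All powers of $H$ are defined on the shifts of $u$, and on these vectors
\begin{equation}\label{shift}
HS=\beta SH,\qquad(I-H)u=RSu.
\end{equation}

We claim that the continuous function $w(\beta)=\ip u{Hu}/\|u\|^2$ takes the value $\omega(\varphi)$. If $\beta=R^2$, squaring \eqref{rec} and dividing by $t_i$ gives
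\[
(t_i-2)u_i^2=\frac{u_{i-1}^2}{t_{i-1}}-\frac{u_i^2}{t_i}.
\]
The sum over $i\ge j$ is therefore positive for every $j$, and $w(R^2)\ge2$. On the other hand, $t_i\le\beta^{-1/2}(1+t_i^2)$ for all $i$, and $\|Hu\|\le(1+R)\|u\|$ by \eqref{shift}. So
\[
w(\beta)\le\beta^{-1/2}\big(1+(1+R)^2\big)\to0\qquad(\beta\to\infty).
\]
This proves the claim. Fix $\beta>R^2$ with $w=w(\beta)=\omega(\varphi)$. Taking norms in \eqref{shift} gives $R^2=1-2w+w^2/\cos^2\angle(u,Hu)$. Comparison with \eqref{ratio} shows that $\angle(u,Hu)=\varphi$.

Put $\hat g^k=R^kS^ku/\|u\|$. Since $S$ is unitary, \eqref{shift} gives $\|\hat g^k\|=R^k$ and
\begin{equation}\label{self}
\angle(\hat g^k,H\hat g^k)=\varphi,\qquad
\omega(\varphi)\frac{\|\hat g^k\|^2}{\ip{\hat g^k}{H\hat g^k}}=\beta^{-k},\qquad
\hat g^{k+1}=(I-\beta^{-k}H)\hat g^k.
\end{equation}
Thus $\hat g^k$ is a polynomial of exact degree $k$ in $H$ applied to $u$. The $t_i$ are distinct and the $u_i$ are nonzero, so the $\hat g^k$ are linearly independent.

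On $E=\operatorname{span}\{\hat g^0,\ldots,\hat g^K\}$, define $f(x)=\frac12\ip x{Hx}+\ip{\hat g^0}x$. Its Hessian is the compression of $H$ to $E$. It is positive definite, and it agrees with $H$ on $\hat g^k$ for $k<K$, because $H\hat g^k\in E$. By \eqref{self}, the iterates from $x^0=0$ have gradients $\hat g^k$ and stepsizes $\beta^{-k}$. Finally, since $R<\beta$,
\[
x^0-x^K=\sum_{k<K}(R/\beta)^kS^k\hat g^0\ \longrightarrow\ \big(I-(R/\beta)S\big)^{-1}\hat g^0\ne0 .
\]
The limit is not parallel to $\hat g^0$, because $S$ has no eigenvector in $\ell^2(\mathbb Z)$. This gives $\sigma$.
\end{proof}

\begin{theorem}\label{t:second}
Consider the weighted version of $\alpha_\omega$ on strongly convex quadratic problems.
\begin{enumerate}[\rm(i)]
\item It converges on all of them if and only if $\omega(\varphi)<2\cos^2\varphi$ for all $\varphi$. In that case the iterates converge R-linearly to a Pareto optimal point.
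\item It converges on all those with $m=2$ if and only if $\omega(\varphi)\le2\cos^2\varphi$ for all $\varphi$. Otherwise it has a cycle with two objectives and unique multipliers.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence in (i) is Theorem~\ref{t:first} combined with \eqref{ratio}. On a fixed problem, $\varphi$ stays in a compact interval by \eqref{kant}, so $R$ is bounded by a constant smaller than one. By \eqref{transfer}, $\|v(x^k)\|$ decreases geometrically. Since the stepsizes are at most $2/\min_ia_i$, the iterates converge R-linearly. For (ii) there are two cases.

\emph{Case 1: $\omega(\varphi)\le2\cos^2\varphi$ for all $\varphi$.} The critical set of the quadratic $D=F_1-F_2$ is empty or affine, and $D$ is constant on it. After adding a constant to $F_1$, we may assume that $D=0$ wherever $\nabla D=0$. Suppose that convergence fails, and choose $(x,\lambda)$ minimizing $F_\lambda(x)$ over the set $\Omega$ of Lemma~\ref{l:limit}. That lemma gives $(\lambda_1^+-\lambda_1)\nabla D(x^+)=0$, and hence $(\lambda_1^+-\lambda_1)D(x^+)=0$. By \eqref{ratio},
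\[
F_{\lambda^+}(x^+)=F_\lambda(x^+)<F_\lambda(x),
\]
which contradicts the choice of $(x,\lambda)$.

\emph{Case 2: $\omega(\varphi)>2\cos^2\varphi$ for some $\varphi$.} Take the function and iterates of Lemma~\ref{l:run}. Move the origin to the midpoint of $x^0$ and $x^K$, and write the space as $\R\times E_0$ with the first axis along $x^0-x^K$. Thus
\[
x^k=(s_k,y^k),\qquad s_0=-s_K>0,\qquad y^0=y^K=0.
\]
Write $\hat g^0=(\gamma,p)$ and $\hat g^K=(\gamma',q)$. We have
\[
\ip{\hat g^0-\hat g^K}{x^0-x^K}>0,\qquad\ip{\hat g^0+\hat g^K}{x^0-x^K}=2\big(f(x^0)-f(x^K)\big)>0,
\]
so $|\gamma'|<\gamma\le1$. Hence $\|q\|^2\ge R^{2K}-1$, while $\|p\|\ge\sigma$. Fix $K$ so large that $\|p\|\|q\|>4$.

Let $V$ be a symmetric orthogonal map of $E_0$ sending $p/\|p\|$ to $q/\|q\|$. Embed the space in $\R\times E_0\times E_0$ by appending a zero component, and define
\[
U(s,y,z)=\big(-s,\ \tfrac35Vy+\tfrac45Vz,\ \tfrac45Vy-\tfrac35Vz\big).
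\]
This map is symmetric and orthogonal, and it exchanges $x^0$ and $x^K$. Set
\[
f_1(s,y,z)=f(s,y)+\tfrac12\|z\|^2,\qquad f_2=f_1\circ U,\qquad x^{K+k}=Ux^k\quad(0\le k\le K).
\]
Then $x^0,\ldots,x^K$ are scalar iterates for $f_1$, and $x^K,\ldots,x^{2K}=x^0$ are scalar iterates for $f_2$.

The points $x^0,\ldots,x^K$ are affinely independent, since their consecutive differences are linearly independent. It follows that $y^1,\ldots,y^{K-1}$ are linearly independent. The last component of $x^{K+k}$ is $\frac45Vy^k$, whereas that of $x^0,\ldots,x^K$ is zero. So all $2K$ points are affinely independent.

For the blocks $\{0,\ldots,K-1\}$ and $\{K,\ldots,2K-1\}$, both inequalities \eqref{junction} read $\ip{\hat g^K}{U\hat g^0}\ge1$. They hold strictly, because
\[
\ip{\hat g^K}{U\hat g^0}=-\gamma\gamma'+\tfrac35\|p\|\|q\|>-1+\tfrac{12}5>1.
\]
Lemma~\ref{l:close} gives the cycle.
\end{proof}

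\begin{remark}
Thus two quadratics suffice to make MSD-II cycle, and the same is true for the Dai--Yang step and for every constant relaxation of the Cauchy step, however small the factor. The minimal gradient step has $R=\sin\varphi$. Its weighted version therefore reduces $\|v\|$ by at least the factor $(\kappa-1)/(\kappa+1)$ at each step, for every $m$.
\end{remark}

A cycle does not exclude convergence from almost every initial point. The next result excludes it when the number of objectives is unrestricted.

\begin{theorem}\label{t:attract}
Suppose that $\omega$ is $C^1$ and $\omega(\varphi)>2\cos^2\varphi$ for some $\varphi$. Then the weighted version of $\alpha_\omega$ has, on some strongly convex quadratic problem, a cycle whose return map is $C^1$ with zero derivative. Consequently, $v(x^k)\not\to0$ for a nonempty open set of quadratic problems and initial points.
\end{theorem}

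\begin{proof}
Since $\omega<2$, we have $\varphi>0$. Apply the construction of Theorem~\ref{t:first} to a quadratic with gradient $(1,0)$ and Hessian $\omega(\varphi)H_{\tan\varphi}$. We obtain a cycle of length $m\ge4$ with unit stepsizes, unit vectors $g^k=x^k-x^{k+1}$, and objectives $F_k$. At $x^k$, inequality \eqref{kkt} is strict for every objective except $F_k$. The vectors $g^{k-1},g^k,g^{k+1}$ are linearly independent. Append a coordinate with unit vector $\eta$, and add $\frac12\ip\eta x^2$ to every objective.

Fix $k$ and write $g=g^k$, $H=\nabla^2F_k$ and $P=I-gg^\top$. Then $H\eta=\eta$, and $Hg=g^k-Rg^{k+1}$ by \eqref{edge}. Let $\xi$ be a vector to be chosen below. For $\zeta\in g^\perp$, take symmetric matrices $B_\zeta$, linear in $\zeta$, with
\[
B_\zeta g=-\zeta-\ip\eta\zeta\xi,\qquad\text{and set}\qquad D_\zeta(x^k+h)=\ip\zeta h+\tfrac12\ip h{B_\zeta h}.
\]
Such matrices exist, since $yg^\top+gy^\top-\ip yg gg^\top$ maps $g$ to $y$. Replace $F_k$ by the functions $F_k+D_\zeta$, where $\zeta$ runs over the vertices of a small full-dimensional simplex in $g^\perp$ with barycenter $0$. Do this for each $k$.

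If the simplices are small enough, the new objectives are strongly convex and the strict inequalities persist. At $x^k$, the gradients $g+\zeta$ of the $k$th group are affinely independent, and $g$ is the point of least norm in their affine hull. So the cycle and its weighted sums are unchanged. At a nearby point $x^k+h$, the weighted sum is $F_k+D_\zeta$, where $\zeta=\zeta(h)$ is the minimizer over $g^\perp$ of the norm of
\[
G=g+Hh+\zeta+B_\zeta h.
\]
This minimizer is smooth in $h$, with $\zeta(0)=0$, and it is determined by $\ip{\zeta'+B_{\zeta'}h}G=0$ for all $\zeta'\in g^\perp$.

Let a dot denote the term of first order in $h$. The last condition gives $P\dot G=Ph+\ip\xi h\eta$. Put $N=gg^\top H+P$ and $Y=(H+B_\zeta)G$. Since $\dot G=Hh+\dot\zeta$, we obtain
\[
\dot\zeta=P(I-H)h+\ip\xi h\eta,\qquad\dot G=Nh+\ip\xi h\eta.
\]
In particular $\ip\eta{\dot\zeta}=\ip\xi h$, and so
\[
\dot Y=H\dot G+B_{\dot\zeta}g=\big(HN-P(I-H)\big)h-\ip\xi h\xi.
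\]
The stepsize is $A(G,Y)=\omega(\angle(G,Y))\|G\|^2/\ip GY$. Its partial gradients $A_G$ and $A_Y$ at $(g,Hg)$ lie in $\operatorname{span}\{g^k,g^{k+1}\}$, which is orthogonal to $\eta$. Moreover $A_Y\ne0$, since $A$ is homogeneous of degree $-1$ in $Y$. The derivative $J_k$ of the iteration map $x\mapsto x-AG$ at $x^k$ is therefore
\[
J_kh=h-\dot G-\dot Ag=\big(\ip ch+\ip{A_Y}\xi\ip\xi h\big)g-\ip\xi h\eta,
\]
where
\[
c=(I-H)g-N^\top A_G-\big(HN-P(I-H)\big)^\top A_Y.
\]
The vector $c$ does not depend on $\xi$, and $c\perp\eta$ because $N\eta=H\eta=\eta$.

As $g^{k-1}$ and $A_Y$ are independent, we can choose $\xi$ in their span with
\[
\ip\xi{g^{k-1}}=1,\qquad\ip\xi{A_Y}=-\ip c{g^{k-1}}.
\]
Then the range of $J_k$ lies in $\operatorname{span}\{g^k,\eta\}$, while $J_kg^{k-1}=-\eta$ and $J_k\eta=0$. Hence $J_{k+2}J_{k+1}J_k=0$, and the return map has zero derivative.

The return map thus sends a small closed ball about $x^0$ into its interior, with $\|v\|>1/2$ at the intermediate iterates. Affine independence, positivity of the multipliers within each group and the strict inequalities are open conditions. So the iteration map near the cycle depends continuously on the coefficients of the objectives, and the same property holds for all nearby quadratic problems.
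\end{proof}

\section{Convergence and repair of MSD-II}\label{s:msd}

In this section $F_i\in\mathcal S$. Write $v^k=v(x^k)$ and $y_k(t)=\nabla F_{\lambda^k}(x^k+tv^k)+v^k$. The MSD-II algorithm \cite[Algorithm 2]{CTY} finds $t_k\in(0,1]$ by an Armijo search and sets
\begin{equation}\label{secant}
x^{k+1}=x^k+\alpha_kv^k,\qquad\alpha_k=\frac{t_k\|v^k\|^2}{\ip{y_k(t_k)}{v^k}}.
\end{equation}
On quadratics, $\alpha_k$ is the Cauchy step of $F_{\lambda^k}$, whatever $t_k$ is. The results below hold for arbitrary $t_k\in(0,1]$. We have $y_k(t)=t\tilde H_tv^k$, where $\tilde H_t$ is an average of Hessians of $F_{\lambda^k}$. Hence
\begin{equation}\label{bounds}
1/b_{\lambda^k}\le\alpha_k\le1/a_{\lambda^k}.
\end{equation}

\begin{proposition}\label{p:small}
If $\kappa<2$, or if the objectives are quadratic and $\kappa<3+2\sqrt2$, then MSD-II converges R-linearly to a Pareto optimal point from every initial point.
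\end{proposition}

\begin{proof}
By \eqref{basic} and \eqref{bounds}, $\|v^{k+1}\|\le\|(I-\alpha_k\tilde H_{\alpha_k})v^k\|\le(\kappa-1)\|v^k\|$. For quadratics, \eqref{ratio} and \eqref{kant} give the known scalar bound $R=\tan\varphi\le(\kappa-1)/(2\sqrt\kappa)$; see \cite{NSZ}. In either case the factor is smaller than one, and the stepsizes are bounded.
\end{proof}

For the local analysis we assume the following.
\begin{description}
\item[(A3)] We have $2\le m\le n$, the Hessians are Lipschitz near $\bar x$, the Jacobian $JF(\bar x)$ has rank $m-1$, and $\nabla F_{\bar\lambda}(\bar x)=0$ for some $\bar\lambda\in\Lambda^m$ with positive entries.
\end{description}
Let $\bar H$ be the compression of $\nabla^2F_{\bar\lambda}(\bar x)$ to $\ker JF(\bar x)$, a space of dimension $n-m+1$. Let $\bar\kappa$ be the condition number of $\bar H$.

\begin{theorem}\label{t:local}
Assume (A3) and let $(\bar\kappa-1)/(\bar\kappa+1)<r<1$. If $x^0$ is close enough to $\bar x$, then MSD-II stops or converges to a Pareto optimal point $x^*$ with $\|x^k-x^*\|=O(r^k)$. If $n=m$, the convergence is Q-quadratic.
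\end{theorem}

\begin{proof}
Since $\nabla F_{\bar\lambda}(\bar x)=0$, the $m-1$ differences $\nabla F_i(x)-\nabla F_m(x)$ span the row space of $JF(\bar x)$ at $x=\bar x$. So they are independent near $\bar x$, and the projector $P(x)$ onto their orthogonal complement is Lipschitz there. The point of least norm in the affine hull of the gradients is $P(x)\nabla F_\lambda(x)$, for any $\lambda\in\Lambda^m$. Its barycentric coordinates $\lambda(x)$ are Lipschitz and positive near $\bar x$. Hence $\lambda(x)$ is the unique multiplier, and
\[
v(x)=-P(x)\nabla F_\lambda(x)\qquad\text{for every }\lambda\in\Lambda^m.
\]
Write $v=v(x)$ and $H=\nabla^2F_{\lambda(x)}(x)$. Applying this identity at $x+\alpha v$ with $\lambda=\lambda(x)$ gives, for bounded $\alpha$,
\begin{equation}\label{expand}
v(x+\alpha v)=v-\alpha P(x)Hv+O(\|v\|^2).
\end{equation}
The stepsize \eqref{secant} equals $\|v\|^2/\ip v{Hv}+O(\|v\|)$.

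Let $w^k=P(\bar x)v^k$. If $\|x^k-\bar x\|\le\epsilon$, then $\|v^k\|=O(\epsilon)$ and $\|w^k-v^k\|=O(\epsilon\|v^k\|)$. So \eqref{expand} yields
\[
w^{k+1}=w^k-\frac{\|w^k\|^2}{\ip{w^k}{\bar Hw^k}}\bar Hw^k+O(\epsilon\|w^k\|).
\]
For small $\epsilon$, \eqref{kant} gives $\|w^{k+1}\|_{\bar H^{-1}}\le r\|w^k\|_{\bar H^{-1}}$. The steps taken from within this ball therefore have total length $O(\|v^0\|)$ up to the first exit. If $x^0$ is close enough to $\bar x$, there is no exit, and the first assertion follows.

If $n=m$, then $P(x)=vv^\top/\|v\|^2$ whenever $v\ne0$, and \eqref{expand} becomes
\begin{equation}\label{square}
v(x+\alpha v)=\Big(1-\alpha\frac{\ip v{Hv}}{\|v\|^2}\Big)v+O(\|v\|^2).
\end{equation}
Thus $\|v^{k+1}\|=O(\|v^k\|^2)$. By \eqref{bounds}, $\|x^k-x^*\|$ is eventually bounded above and below by constant multiples of $\|v^k\|$, which proves the second assertion.
\end{proof}

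\begin{remark}
Of the 32 test problems in \cite{CTY}, 21 have $n=m$, so Theorem~\ref{t:local} suggests an explanation for the small iteration counts reported there. No convergent rule of Section~\ref{s:second} has this speed in general. By \eqref{square}, its local factor is at least $1-2\cos^2\varphi$, which is positive if the limiting angle exceeds $\pi/4$. This happens for $F_{1,2}(x)=\frac12\ip x{H_cx}\pm x_2$ with $c>1$.
\end{remark}

To obtain both global and quadratic convergence, we leave the scheme \eqref{iter} and test the norm of $v$ itself at the trial point.

\begin{algorithm}[ht]
\caption{MSD-III}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and $\rho,\delta\in(0,1)$.
\For{$k=0,1,2,\ldots$}
\State Find a multiplier $\lambda^k$ and the direction $v^k$; stop if $v^k=0$;
\State Set $\alpha=\|v^k\|^2/\ip{y_k(1)}{v^k}$;
\While{$\|v(x^k+\alpha v^k)\|^2>\|v^k\|^2-\rho\ip{y_k(\alpha)}{v^k}$}
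\State Replace $\alpha$ by $\delta\alpha$;
\EndWhile
\State Set $x^{k+1}=x^k+\alpha v^k$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:repair}
Each iteration of MSD-III reduces $\alpha$ at most $\lceil\log\kappa/\log(1/\delta)\rceil$ times, and
\[
\|v^{k+1}\|^2\le(1-\rho\delta/\kappa)\,\|v^k\|^2.
\]
The algorithm stops or converges R-linearly to a Pareto optimal point. If the limit satisfies (A3) and $n=m$, the convergence is Q-quadratic.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda^k$, $v=v^k$ and $y=y_k(\alpha)=\alpha\tilde H_\alpha v$. Then $\|y\|^2\le\alpha b_\lambda\ip yv$ and $\ip yv\ge\alpha a_\lambda\|v\|^2$. By \eqref{basic},
\[
\|v(x^k+\alpha v)\|^2\le\|y-v\|^2\le\|v\|^2-(2-\alpha b_\lambda)\ip yv.
\]
So every $\alpha\le1/b_\lambda$ is accepted. Together with \eqref{bounds}, this bounds the number of reductions and shows that the accepted stepsize lies in $[\delta/b_\lambda,1/a_\lambda]$. The test then gives the stated factor, and R-linear convergence follows.

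Near a limit satisfying (A3) with $n=m$, the first trial step has $\|v(x^k+\alpha v)\|^2=O(\|v\|^4)$ by \eqref{square}, and $\ip yv=\|v\|^2+O(\|v\|^3)$. Since $\rho<1$, it is eventually always accepted, and Theorem~\ref{t:local} applies.
\end{proof}

\begin{remark}
The factor in Theorem~\ref{t:repair} is unchanged when the objectives are multiplied by different positive constants. The bounds for MSD in \cite{FVZ,ZDH} and for MSD-I in \cite{CTY} involve $\max_ib_i/\min_ia_i$, which can be arbitrarily larger than $\kappa$. Dependence on $\kappa$ alone is obtained in \cite{CLTY} by changing the direction subproblem. Here the direction is that of \cite{FS}, and no function values or problem constants are needed. In exchange, individual objectives may increase.
\end{remark}

\section{Numerical examples}\label{s:ex}

For MSD-II, cycles already occur in the plane. Both examples below are exact.

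\begin{example}
Let $m=n=2$ and
\begin{align*}
F_1(x)&=9x_1^2-4x_1x_2+x_2^2-24x_1-2x_2,\\
F_2(x)&=84x_1^2-310x_1x_2+\tfrac{573}2x_2^2-24x_1+48x_2.
\end{align*}
The Hessians have positive diagonals and determinants $20$ and $164$, so both objectives are strongly convex. Table~\ref{tab} lists the iterates from the origin; the multipliers can be checked with \eqref{kkt}. The method returns to the origin after three steps.
\end{example}

\begin{table}[ht]
\centering
\caption{A cycle of MSD-II with two objectives.}\label{tab}
\begin{tabular}{lllllll}
\hline
$k$&$x^k$&$\nabla F_1(x^k)$&$\nabla F_2(x^k)$&$\lambda^k$&$v^k$&$\alpha_k$\\
\hline
0&$(0,0)$&$(-24,-2)$&$(-24,48)$&$(24/25,1/25)$&$(24,0)$&$1/24$\\
1&$(1,0)$&$(-6,-6)$&$(144,-262)$&$(1,0)$&$(6,6)$&$1/6$\\
2&$(2,1)$&$(8,-8)$&$(2,1)$&$(0,1)$&$(-2,-1)$&$1$\\
\hline
\end{tabular}
\end{table}

\begin{example}\label{e:tri}
Let $x^0=(0,0)$, $x^1=(1,0)$, $x^2=(1/2,\sqrt3/2)$ and $c>2/\sqrt3$. Let $F_1(x)=\frac12\ip x{H_{-c}x}-x_1$, and obtain $F_2$ and $F_3$ by the rotations of this triangle. For $k=0,1,2$, the numbers $\ip{\nabla F_1(x^k)}{x^k-x^{k+1}}$ are
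\[
1,\qquad\tfrac{\sqrt3}2c>1,\qquad\tfrac12\big(1-\sqrt3c+3c^2\big)>1.
\]
By symmetry and \eqref{kkt}, the weighted sum at $x^k$ is $F_{k+1}$ and $v^k=x^{k+1}-x^k$. The Cauchy stepsize is $1$, so MSD-II cycles. Here $\kappa=(c+\sqrt{1+c^2})^2$, which takes every value above $(11+4\sqrt7)/3\approx7.19$.
\end{example}

\section{Conclusion}\label{s:con}

A continuous stepsize rule based on the search ray can be applied to the current weighted sum, on all strongly convex problems, exactly when it reduces the norm of the gradient. For relaxed Cauchy steps, two quadratic objectives impose the same requirement up to the case of equality. MSD-II does not meet it, and a test on $\|v\|$ restores global convergence while keeping its quadratic convergence for $n=m$.

Three questions remain. The condition number at which MSD-II first fails on quadratics lies between $3+2\sqrt2$ and $(11+4\sqrt7)/3$, by Proposition~\ref{p:small} and Example~\ref{e:tri}, but we have not determined it. Our attracting cycles use many objectives, and we do not know whether two suffice. Finally, the characterizations do not cover rules with memory or the random relaxations of \cite{RS}.

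\end{document}
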